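# Approximating Compositional Functions: How Much Worse Is Shallow Than Deep?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider functions of $d$ variables composed along a binary tree from $r$ times differentiable bivariate functions. Mhaskar, Liao and Poggio showed that deep networks approximate them with error $O(n^{-r/2})$, whereas the upper bound for shallow networks with $n$ units is $O(n^{-r/d})$. We prove the lower bound $cn^{-r/d}$ for shallow networks on this same class, improving the known $cn^{-r/(d-1)}$. It holds with unrestricted weights for the ReLU, for every piecewise polynomial activation, and for analytic activations such as the arctangent. For tanh, softplus and GELU it holds up to logarithms of the width and the weights. We also treat explicit and generic targets and prove a converse theorem. As a corollary we remove the logarithmic gap in the rate of shallow ReLU networks on Sobolev classes in $L^p$, $2\le p\le\infty$.

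## 1 Introduction

A comparison of deep and shallow networks needs two estimates on one class of functions: an upper bound for the deep networks and a lower bound for the shallow ones. Theorem 1 of Mhaskar, Liao and Poggio (2016) gives the first for compositional functions. Its shallow counterpart is also an upper bound, which they show to be optimal only on the much larger class of all smooth functions, and only for parameters that depend continuously on the target. Can a shallow network with freely chosen weights profit from compositionality? And is the difficulty confined to a few exceptional targets? Our answers are as follows.

- Compositionality does not improve the shallow rate. For a family of activations that includes the ReLU and the arctangent, accuracy $\epsilon$ on the compositional class requires at least $c\epsilon^{-d/r}$ units, whatever the weights (Theorem 1). Other common activations obey the same bound up to logarithms (Theorem 2).

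- Hard targets are typical. The exponent $r/d$ cannot be improved for a generic choice of the constituent functions (Theorem 3). If $g$ has curved level sets, a better exponent for $h\circ g$ forces $h$ to have additional smoothness (Theorem 4).

- These results come from one inequality. A shallow network with $n$ units has normalized correlation $O(\sqrt{n/\lambda^d})$ with a curved wave of frequency $\lambda$, however much cancellation there is among its units (Proposition 1).

## 2 Previous work

The rate $n^{-r/d}$ for shallow networks with smooth activations is due to Mhaskar (1996). For powers of the ReLU it was obtained, in a range of $r$, by Petrushev (1998), Yang and Zhou (2025) and Mao, Siegel and Xu (2024). On the full smoothness class, widths give a matching lower bound when the parameters are selected continuously (DeVore, Howard and Micchelli, 1989). Without continuity, counting arguments give $(n\log n)^{-r/d}$ (Maiorov and Meir, 2000). Mao, Siegel and Xu list the removal of this logarithm as an open problem. Both methods measure the size of the class, so neither reaches the exponent $r/d$ on a class with the entropy of bivariate functions. The need for compositional lower bounds is discussed by Poggio et al. (2017).

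The closest results are those of Konovalov, Leviatan and Maiorov (2008, 2009), who proved the lower bound $n^{-r/(d-1)}$ for radial functions and sums of $n$ arbitrary ridge functions. Chui, Lin and Zhou (2019) and Mao, Shi and Zhou (2021) used it to separate deep from shallow networks. Radial functions are compositional, and to our knowledge this is the best previous bound for the binary tree class. It cannot be improved without a hypothesis on the activation, because Maiorov and Pinkus (1999) constructed an analytic sigmoid that attains it.

Oscillating radial targets also appear in Eldan and Shamir (2016), who study growth in $d$ rather than the rate in $n$. Lower bounds that use both directions and biases were proved under coefficient constraints by Siegel and Xu (2021) and Wang (2026). The recent converse theorems of Liu, Mao and Xu (2026) assume separated parameters or bounded coefficients.

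We borrow several tools. The Radon transform is standard in this subject (for example, Ongie et al., 2019). Annihilating a sum of powers of linear forms by an operator whose symbol vanishes at those forms is the classical idea of apolarity (Iarrobino and Kanev, 1999). The polynomials $Q_M$ below are of the maximally flat kind used for wavelets (Daubechies, 1992). The new step is to combine these into a compactly supported function that is exactly orthogonal to all the units and close to a prescribed wave.

## 3 Compositional functions

Let $d\ge2$ and $I^d=[-1,1]^d$. For an integer $r\ge1$, let $W_{r,d}$ be the set of $f\in C^r(I^d)$ with $\sum_{|\alpha|\le r}\|\partial^\alpha f\|_\infty\le1$. Fix a binary tree with leaves $x_1,\dots,x_d$. A tuple $\mathbf h=(h_v)$ of bivariate functions, one for each of the $d-1$ internal nodes, defines a function $f_{\mathbf h}$ by composition, for example
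$$f_{\mathbf h}(x)=h_3\big(h_1(x_1,x_2),h_2(x_3,x_4)\big).$$
The compositional class is $W_{H,r}=\{f_{\mathbf h}:\mathbf h\in (W_{r,2})^{d-1}\}$. By the chain rule it lies in a fixed multiple of $W_{r,d}$.

There is $c>0$ such that
$$c\,h(|x|^2)\in W_{H,r}\quad\text{whenever }\|h\|_{C^r(\mathbb R)}\le1.\tag{1}$$
Indeed, let each internal node below the root output a small fixed multiple of the sum of the squares of the leaves under it. This requires only polynomial constituents of degree at most two. The root recovers $|x|^2$ from its inputs and applies $ch$. In particular, $W_{H,r}$ contains a positive multiple of
$$f_\gamma(x)=\sum_{j\ge0}2^{-j\gamma}\cos(2^j|x|^2)$$
whenever $\gamma>r$. The only property of $|x|^2$ that our lower bounds use is the following.

**Definition 1.** A function $g\in C^\infty(I^d)$ is *curved* at an interior point $x_0$ if
$$\det\begin{pmatrix}\nabla^2g(x_0)&\nabla g(x_0)\\ \nabla g(x_0)^T&0\end{pmatrix}\ne0.$$
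Equivalently, $\nabla g(x_0)\neq0$ and the Hessian is nondegenerate on $\nabla g(x_0)^\perp$.

The function $|x|^2$ is curved at every interior point other than $0$.

## 4 Main results

Let $\|\cdot\|_p$ be the norm of $L^p(I^d)$ and $\langle\cdot,\cdot\rangle$ the inner product of $L^2(I^d)$. The degree of approximation from a set $V$ is $\mathsf{dist}_p(f,V)=\inf_{P\in V}\|f-P\|_p$. A lower bound for $p=2$ gives one for all $p\ge2$. The polynomials of degree at most $N$ are denoted by $\Pi_N$.

The constants in $\lesssim$, $\gtrsim$ and $\sim$ may depend on fixed data such as $d$, $r$, $\gamma$, $g$ and the activation. They never depend on the size of a network, its weights, or the frequency $\lambda$. We write $O(\lambda^{-\infty})$ for a quantity that is $O(\lambda^{-j})$ for every $j$.

### 4.1 Deep and shallow neural networks

For a locally bounded Borel function $\sigma$, let $\mathcal S_n$ be the set of shallow networks
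$$\sum_{i=1}^na_i\sigma(w_i\cdot x+b_i),\qquad a_i,b_i\in\mathbb R,\quad w_i\in\mathbb R^d.$$
Let $\mathcal D_n$ be the set of deep networks that have a bivariate shallow network with $n$ units at each internal node of the tree. We first recall the upper bounds.

**Theorem A.** (a) (Mhaskar, 1996; Mhaskar, Liao and Poggio, 2016.) *If $\sigma\in C^\infty(\mathbb R)$ is not a polynomial on any interval, then*
$$\sup_{f\in W_{r,d}}\mathsf{dist}_\infty(f,\mathcal S_n)\lesssim n^{-r/d},\qquad \sup_{f\in W_{H,r}}\mathsf{dist}_\infty(f,\mathcal D_n)\lesssim n^{-r/2}.$$

(b) (Mao, Siegel and Xu, 2024, Corollary 2.) *Let $\sigma(t)=t_+^\kappa$, where $\kappa,r\geq1$ are integers with $r\le\kappa+(d+1)/2$, and let $2\le p\le\infty$. On the unit ball $\Omega$, the $L^p$ distance from $f$ to $\mathcal S_n$ is $\lesssim n^{-r/d}\|f\|_{W^r(L^p(\Omega))}$.*

By extension and scaling, (b) gives the first estimate in (a) for these activations.

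**Definition 2.** The activation $\sigma$ is of *finite type* if, for some $j\ge0$ and some nonzero real polynomial $q$, the distribution $q\,\sigma^{(j)}$ is a polynomial.

Every piecewise polynomial with finitely many pieces is of finite type, since a high derivative is supported on a finite set and is annihilated by a suitable $q$. This covers the ReLU, its powers and its spline smoothings. Rational functions without real poles are of finite type, and so are $\arctan t$ and
$$t\Big(\frac12+\frac1\pi\arctan\frac t\delta\Big),\qquad\delta>0.$$
The last function is an analytic smoothing of the ReLU with uniform error at most $\delta/\pi$. Both it and the arctangent satisfy the hypothesis of Theorem A(a).

**Theorem 1.** *Let $\sigma$ be of finite type and $2\le p\le\infty$.*

(a) *For every integer $r\ge1$ and all $n\ge1$,*
$$\sup_{f\in W_{H,r}}\mathsf{dist}_p(f,\mathcal S_n)\gtrsim n^{-r/d}.$$

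(b) *For every $\gamma>0$ and all $n\ge1$, $\ \mathsf{dist}_p(f_\gamma,\mathcal S_n)\gtrsim n^{-\gamma/d}$.*

(c) *If $\sigma$ also satisfies the hypothesis of Theorem A(a), then (a) and (b) hold with $\sim$ in place of $\gtrsim$. The same is true of (a) for $\sigma(t)=t_+^\kappa$ with $\kappa\ge1$ and $r\le\kappa+(d+1)/2$.*

We prove the lower bounds for a larger set of approximants. Say that a distribution $T$ on $\mathbb R$ has *length at most $\ell$* if
$$qT=\tilde q$$
for real polynomials with $q\ne0$ and $\deg\tilde q\le\deg q\le\ell$. The case $\tilde q=0$ is allowed. Fix an integer $k\ge1$. Let $\mathcal N_J$ be the set of finite sums
$$P(x)=\sum_iF_i(\theta_i\cdot x),\qquad \theta_i\in S^{d-1},\tag{2}$$
where the $F_i$ are locally bounded Borel functions and the lengths of the $F_i^{(2k)}$ add up to at most $J$.

If $qT=\tilde q$, then $q^2T'=q\tilde q'-q'\tilde q$. Thus each differentiation lowers $\deg\tilde q-\deg q$ by at least one. For $\sigma$ of finite type we can therefore choose $k$ so that $\sigma^{(2k)}$ has length at most some $\ell\ge1$. Length is invariant under invertible affine changes of variable, and constants have length zero. Hence
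$$\mathcal S_n\subset\mathcal N_{\ell n}.\tag{3}$$

The following inequality is proved in Section 5.

**Proposition 1.** *Let $g$ be curved at $x_0$. There are constants $c_1,\lambda_0>0$ and a smooth function $\chi\ge0$, compactly supported in the interior of $I^d$, with $\int\chi=1$, $\chi(x_0)>0$ and $\nabla g\neq0$ on $\operatorname{supp}\chi$, for which the following holds.*

*Let $\lambda\ge\lambda_0$, and let $\omega:\mathbb R\to[-1,1]$ be continuous with Fourier transform supported in $\{\lambda/2\le|\tau|\le2\lambda\}$. Put $\psi=\chi\cdot(\omega\circ g)$. Then for all $J\ge1$, $P\in\mathcal N_J$ and $U\in\Pi_{\lfloor c_1\lambda\rfloor}$,*
$$|\langle P,\psi\rangle|\lesssim\Big(\frac J{\lambda^d}\Big)^{1/2}\|P-U\|_2+O(\lambda^{-\infty})\|U\|_2.\tag{4}$$

Suppose that $\|f\|_2\lesssim1$ and $\mathsf{dist}_2(f,\Pi_N)\lesssim N^{-\gamma}$ for some $\gamma\ge0$. Write $\langle f,\psi\rangle=\langle f-P,\psi\rangle+\langle P,\psi\rangle$, let $U$ be the orthogonal projection of $f$, and use $\|P-U\|_2\le\|f-P\|_2+\|f-U\|_2$. This gives
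$$|\langle f,\psi\rangle|\lesssim\mathsf{dist}_2(f,\mathcal N_J)+\Big(\frac J{\lambda^d}\Big)^{1/2}\lambda^{-\gamma},\qquad1\le J\le\lambda^d.\tag{5}$$

*Proof of Theorem 1.* (a) Let $g$ be curved at some point and take $\psi=\chi\cos(\lambda g)$. Since $\nabla g\ne0$ on the support of $\chi$, integration by parts gives $\int\chi e^{i\tau g}=O(|\tau|^{-\infty})$. Hence
$$\langle\cos(\lambda g),\psi\rangle=\tfrac12+O(\lambda^{-\infty}).$$
By (5) with $\gamma=0$, there is a constant $A\geq1$ such that
$$\mathsf{dist}_2(\cos(\lambda g),\mathcal N_J)\gtrsim1\qquad\text{for }\lambda\ge AJ^{1/d}.\tag{6}$$
Take $g=|x|^2$ and $\lambda=AJ^{1/d}$. By (1), a fixed multiple of $\lambda^{-r}\cos(\lambda|x|^2)$ lies in $W_{H,r}$, so
$$\sup_{f\in W_{H,r}}\mathsf{dist}_2(f,\mathcal N_J)\gtrsim J^{-r/d}.\tag{7}$$
Now apply (3).

(b) Fix an integer $s>\gamma$. For $N\ge1$, the terms of $f_\gamma$ with $2^j\le N$ have a sum of $C^s$ norm $\lesssim N^{s-\gamma}$. The other terms have a sum of uniform norm $\lesssim N^{-\gamma}$. Jackson's inequality $\mathsf{dist}_\infty(f,\Pi_N)\lesssim N^{-s}\|f\|_{C^s}$ therefore gives $\mathsf{dist}_2(f_\gamma,\Pi_N)\lesssim N^{-\gamma}$.

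Let $\lambda=2^j$ and $\psi=\chi\cos(\lambda|x|^2)$. Since $|2^i\pm2^j|\ge\lambda/2$ for $i\ne j$,
$$\langle f_\gamma,\psi\rangle=\tfrac12\lambda^{-\gamma}+O(\lambda^{-\infty}).$$
Choose $\lambda$ between $A'J^{1/d}$ and $2A'J^{1/d}$. For a large constant $A'$, the last term of (5) is absorbed by the left side, and
$$\mathsf{dist}_2(f_\gamma,\mathcal N_J)\gtrsim J^{-\gamma/d}.\tag{8}$$
Again apply (3).

(c) The upper bounds for (a) follow from Theorem A. For (b), split $f_\gamma$ as above with $N=n^{1/d}$ and apply Theorem A(a), with smoothness $s$, to the first part. $\square$

For the arctangent or the analytically smoothed ReLU, the number of shallow units needed for accuracy $\epsilon$ on $W_{H,r}$ is thus of exact order $\epsilon^{-d/r}$, the same as on all of $W_{r,d}$. Deep networks need $O(\epsilon^{-2/r})$.

### 4.2 Logistic and related networks

Call $\sigma$ *sectorial* if, for some $0<\alpha<\pi/4$, both functions $F_\pm(t)=\sigma(\pm t)-\sigma(0)$, $t>0$, extend holomorphically to $|\arg z|<2\alpha$ with $|F_\pm(z)|\lesssim|z|$. The logistic function, tanh, softplus, GELU, SiLU, ELU and the Gaussian are sectorial. Let $\mathcal S_{n,L}$ be the set of networks in $\mathcal S_n$ with $|a_i|,|w_i|,|b_i|\le L$.

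**Theorem 2.** *Let $\sigma$ be sectorial and $2\le p\le\infty$. For all $n\ge1$ and $L\ge2$,*
$$\sup_{f\in W_{H,r}}\mathsf{dist}_p(f,\mathcal S_{n,L})\gtrsim\big(n\log^2(nL)\big)^{-r/d},\qquad \mathsf{dist}_p(f_\gamma,\mathcal S_{n,L})\gtrsim\big(n\log^2(nL)\big)^{-\gamma/d}.$$

*Proof.* For each $M\ge1$, Lemma 5 in the appendix gives a rational function $\varrho_M$ such that $\varrho_M''$ has length $\lesssim M$ and
$$|\sigma(t)-\varrho_M(t)|\lesssim(1+t^2)e^{-c\sqrt M}.$$
Replace $\sigma$ by $\varrho_M$ in a network from $\mathcal S_{n,L}$. The network changes by $O(nL^3e^{-c\sqrt M})$ on $I^d$ and becomes an element of $\mathcal N_{CnM}$, with $k=1$. Take $M=\lceil C'\log^2(nL)\rceil$. For large $C'$ the change is at most half of the lower bound (7), or (8), with $J=CnM$. $\square$

In particular, the exponent $r/d$ cannot be improved with weights of size $\exp(n^{o(1)})$.

### 4.3 Individual functions

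Mhaskar, Liao and Poggio ask whether only pathological functions are as hard as the worst case. They address this for Gaussian networks with separated centers and leave it open for the networks $\mathcal S_n$. We give two results in that setting. Equip $\mathcal X=(W_{r,2})^{d-1}$ with the $C^r$ metric, in which it is complete.

**Theorem 3.** *Let $\sigma$ be of finite type, and let $\epsilon_n>0$ tend to zero. The set of $\mathbf h\in\mathcal X$ with $\mathsf{dist}_2(f_{\mathbf h},\mathcal S_n)=O(\epsilon_nn^{-r/d})$ is of the first Baire category.*

*Proof.* This set is the union over $K\in\mathbb N$ of the closed sets
$$\mathcal X_K=\{\mathbf h\in\mathcal X:\mathsf{dist}_2(f_{\mathbf h},\mathcal S_n)\le K\epsilon_nn^{-r/d}\text{ for all }n\}.$$
Suppose that $\mathcal X_K$ contains a nonempty open subset $\mathcal O$ of $\mathcal X$. Then $\mathcal O$ contains a tuple of polynomials with norms less than one.

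Put $e(y_1,y_2)=y_1+y_2+y_1^2+y_2^2$. Let $g_{\mathbf h}$ be the function obtained from $\mathbf h$ by replacing the root constituent with $e$. For the tuple $\mathbf e=(e,\dots,e)$, the function $g_{\mathbf e}$ has linear part $\sum x_i$. Its quadratic part is a sum of squares that includes every $x_i^2$. So $g_{\mathbf e}$ is curved at $0$.

Along the segment from our polynomial tuple to $\mathbf e$, the determinant of Definition 1 at $0$ is therefore a nonzero polynomial in the parameter. Hence $\mathcal O$ contains a polynomial tuple $\mathbf h$, with norms less than one, for which $g_{\mathbf h}$ is curved at $0$.

Add $\delta\lambda^{-r}\cos(\lambda e)$ to the root constituent of $\mathbf h$. For a small fixed $\delta>0$, the new tuple lies in $\mathcal O$ for every $\lambda\ge1$. Subtracting approximants of the two compositions gives
$$\delta\lambda^{-r}\,\mathsf{dist}_2(\cos(\lambda g_{\mathbf h}),\mathcal S_{2n})\le2K\epsilon_nn^{-r/d}.$$
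With $\lambda=A(2\ell n)^{1/d}$ and $n\to\infty$, this contradicts (6). $\square$

The next theorem is a converse, inferring smoothness from a rate. Fix a real even Schwartz function $\Phi$ on $\mathbb R$ such that $\hat\Phi$ is supported in $\{1/2\le|\tau|\le2\}$ and its dyadic dilates sum to one away from the origin. Put $\Phi_\lambda=\lambda\Phi(\lambda\,\cdot)$. For $s>0$, the Besov space $B^s_{1,\infty}$ consists of the $F\in L^1(\mathbb R)$ with $\|\Phi_\lambda*F\|_{L^1(\mathbb R)}=O(\lambda^{-s})$ as $\lambda=2^j\to\infty$.

**Theorem 4.** *Let $\sigma$ be of finite type, let $g$ be curved at $x_0$, and let $h\in C^r(\mathbb R)$ for an integer $r\ge0$. Suppose that*
$$\mathsf{dist}_2(h\circ g,\mathcal S_n)=O(n^{-\gamma/d})\quad\text{for some }\gamma>r.$$
*Put $s=\gamma$ if $\gamma<d/2$, and $s=\gamma(2r+d)/(2\gamma+d)$ otherwise, so that $s>r$ in both cases. Then $ah\in B^s_{1,\infty}$ for some $a\in C_c^\infty(\mathbb R)$ with $a(g(x_0))>0$.*

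*Proof.* Let $f=h\circ g$, and let $a$ be the density of the image of $\chi\,dx$ under $g$. By the coarea formula it is smooth, compactly supported and positive at $g(x_0)$. In Proposition 1 take
$$\omega=\|\Phi\|_{L^1}^{-1}\,\Phi_\lambda*\operatorname{sign}\big(\Phi_\lambda*(ah)\big).$$
Then $\langle f,\psi\rangle=\int ah\,\omega=\|\Phi\|_{L^1}^{-1}\|\Phi_\lambda*(ah)\|_{L^1}$. It remains to show that $|\langle f,\psi\rangle|\lesssim\lambda^{-s}$.

If $\gamma<d/2$, choose $P_j\in\mathcal S_{2^j}$ with $\|f-P_j\|_2\lesssim2^{-j\gamma/d}$, and put $P_{-1}=0$. Apply (4) with $U=0$ to $P_j-P_{j-1}\in\mathcal S_{2^{j+1}}$ for each $j$ with $2^j\le\lambda^d$. Bounding the remainder by Cauchy–Schwarz, we get
$$|\langle f,\psi\rangle|\lesssim\lambda^{-\gamma}+\sum_{1\le2^j\le\lambda^d}(2^j/\lambda^d)^{1/2}\,2^{-j\gamma/d}\lesssim\lambda^{-\gamma}.$$

Otherwise take $n=\lceil\lambda^{sd/\gamma}\rceil$. Since $s<\gamma$, we have $\ell n\le\lambda^d$ for large $\lambda$. Since $f\in C^r$, (5) holds with exponent $r$, and
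$$|\langle f,\psi\rangle|\lesssim n^{-\gamma/d}+(n/\lambda^d)^{1/2}\lambda^{-r}\lesssim\lambda^{-s}.\qquad\square$$

### 4.4 Beyond VC bounds

The proof of Theorem 1 involves no counting, so it avoids the logarithm that VC-dimension arguments lose. This settles the problem of Mao, Siegel and Xu mentioned in Section 2 for $p\ge2$.

**Corollary.** *Let $\sigma,\kappa,r,\Omega$ be as in Theorem A(b), and let $2\le p\le q\le\infty$. Then*
$$\sup_{\|f\|_{W^r(L^q(\Omega))}\le1}\ \inf_{P\in\mathcal S_n}\|f-P\|_{L^p(\Omega)}\sim n^{-r/d}.$$

*Proof.* The upper bound is Theorem A(b). The functions $\lambda^{-r}\cos(\lambda|x|^2)$, $\lambda\ge1$, are bounded in $W^r(L^q(\Omega))$. Apply (6), rescaled to a cube inside $\Omega$, with $\lambda$ a large multiple of $n^{1/d}$. $\square$

## 5 A general framework for lower bounds

We now prove Proposition 1. The plan is to multiply the Radon transform of $\psi$ by a polynomial that vanishes at the parameters of the units and is close to one on average. After a negligible correction of $\psi$, the product is again the Radon transform of a function with small support.

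Let $B_\rho$ be the closed ball of radius $\rho$ about $0$, and let $\hat u(\xi)=\int u(x)e^{-i\xi\cdot x}dx$. For $u\in C_c^\infty(\mathbb R^d)$ and $\theta\in S^{d-1}$, the Radon transform $Ru(\theta,t)=\int_{\theta\cdot x=t}u$ satisfies
$$\int u(x)F(\theta\cdot x)\,dx=\int Ru(\theta,t)F(t)\,dt.\tag{9}$$
Put $Eu=\operatorname{div}(xu)-u$. Integration by parts in (9) gives
$$R(\partial_iu)=\theta_i\partial_tRu,\qquad R(\Delta u)=\partial_t^2Ru,\qquad R(Eu)=t\partial_tRu.\tag{10}$$

Also by (9), the Fourier transform of $Ru(\theta,\cdot)$ is $\hat u(\tau\theta)$. Thus $\|\Delta^ku\|_{L^2}^2$ is a constant multiple of $\iint|\tau|^{4k+d-1}|\hat u(\tau\theta)|^2d\tau\,d\theta$. With $\nu=2k+d$ we have $|\tau|^{4k+d-1}\le\lambda^{4k+d-1}(1+|\tau/\lambda|^{2\nu})$, so
$$\|\Delta^ku\|_{L^2}^2\lesssim\lambda^{4k+d-1}\int_{S^{d-1}}\!\int_{\mathbb R}\big(|Ru|^2+\lambda^{-2\nu}|\partial_t^\nu Ru|^2\big)\,dt\,d\theta.\tag{11}$$
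This holds for $k=0$ as well.

**Lemma 1.** *Let $m(\theta,t)$ be a polynomial whose monomials all have even total degree at most $2M$. For every $u\in C_c^\infty$ there is $\tilde v\in C_c^\infty$, supported in $\operatorname{supp}u$, with $R\tilde v=m\,R(\Delta^Mu)$.*

*Proof.* By linearity assume $m=\theta^\alpha t^b$ with $|\alpha|+b=2M'\le2M$. Take
$$\tilde v=E(E-1)\cdots(E-b+1)\,\partial^\alpha\Delta^{M-M'}u.$$
Since $t\partial_t(t\partial_t-1)\cdots(t\partial_t-b+1)=t^b\partial_t^b$, (10) gives $R\tilde v=\theta^\alpha t^b\partial_t^{2M}Ru$. $\square$

The next two lemmas use the polynomial
$$Q_M(y)=\sum_{j=0}^M\binom{2M}jy^j(1-y)^{2M-j}.$$
It has degree at most $2M$ and is divisible by $(1-y)^M$. The binomial theorem gives
$$0\le Q_M(y)\le\min\{1,(4(1-y))^M\}\qquad(0\le y\le1),\tag{12}$$
$$|1-Q_M(y)|\le(4|y||1-y|)^M\le2^{-M}\qquad(|y|\le1/16).\tag{13}$$

**Lemma 2.** *Let $N,J\ge1$ with $N$ an integer. Let $\theta_i\in S^{d-1}$, and let $q_i$ be nonzero real polynomials with $\sum_i\deg q_i\le J$. There is a real polynomial $m(\theta,t)$, whose monomials have even total degree at most $4N$, such that $q_i$ divides $m(\theta_i,\cdot)$ for each $i$ and*
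$$\int_{S^{d-1}}\int_{-1/5}^{1/5}|\partial_t^j(1-m)|^2\,dt\,d\theta\le C_{j,d}\,N^{2j}\frac J{N^d},\qquad j\ge0.\tag{14}$$

*Proof.* Let $V$ be the space of real homogeneous polynomials of degree $N$ on $\mathbb R^{d+1}$, with the inner product given by the uniform probability measure on $S^d$. Its dimension is $D=\binom{N+d}d\ge N^d/d!$.

The $Y\in V$ such that $q_i$ divides $Y(\theta_i,\cdot)$ for every $i$ form a subspace $V_0$ of codimension at most $J$. Choose an orthonormal basis $Y_1,\dots,Y_D$ of $V$ whose first $D_0$ elements span $V_0$. The sum $\sum_{j\le D}Y_j^2$ does not depend on the orthonormal basis, so it is rotation invariant and equals $D$ on $S^d$. Hence
$$\mu=\frac1D\sum_{j>D_0}Y_j^2\quad\text{satisfies}\quad0\le\mu\le1\ \text{ on }S^d,\qquad\int_{S^d}\mu\le \frac JD.$$

Define
$$m(\theta,t)=\frac{Q_N(-t^2)}{(1+t^2)^N}\cdot\frac1D\sum_{j\le D_0}Y_j(\theta,t)^2.$$
The first factor is an even polynomial of degree at most $2N$. So $m$ has the required degree, parity and divisibility.

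For $|\theta|=1$, put $z=(\theta,t)/\sqrt{1+t^2}\in S^d$. Homogeneity gives $m=Q_N(-t^2)(1-\mu(z))$. By (13),
$$|1-m|\le2^{-N}+\mu(z)\qquad\text{for }|t|\le1/4.$$
On this range the map $(\theta,t)\mapsto z$ is injective with Jacobian bounded below. Since $\mu^2\le\mu$,
$$\int_{S^{d-1}}\int_{-1/4}^{1/4}|1-m|^2\,dt\,d\theta\lesssim4^{-N}+J/D\lesssim J/N^d.$$
Finally, expansion in Legendre polynomials shows that every univariate polynomial $F$ of degree at most $4N$ satisfies Bernstein's inequality
$$\int_{-1}^1(1-t^2)^j|F^{(j)}|^2\,dt\le(4N+j)^{2j}\int_{-1}^1|F|^2\,dt.$$
Apply this to $F(t)=1-m(\theta,t/4)$ and integrate in $\theta$ to obtain (14). $\square$

The argument applies to any test function whose Radon transform is evenly spread, in the following sense.

**Definition 3.** Fix constants $c_0>0$ and $C_0,C_1,\dots$. A real smooth function $\psi$ supported in $B_{1/10}$ is *flat at frequency $\lambda\geq1$* if, for all $j\ge0$,
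$$|\partial_t^jR\psi|\le C_j\lambda^{j-(d-1)/2}\quad\text{everywhere},\tag{15}$$
$$|\hat\psi(\xi)|\le C_j\lambda^{-j}\quad\text{for }|\xi|\le c_0\lambda.\tag{16}$$

By (11) with $k=0$, a flat function has $\|\psi\|_2\lesssim1$.

**Lemma 3.** *Let $\psi$ be flat at a sufficiently large frequency $\lambda$. There are an integer $N\sim\lambda$ with $N\ge k$ and a smooth $u$ supported in $B_{1/5}$ such that $v=\Delta^{4N-k}u$ satisfies*
$$\|\Delta^kv-\psi\|_2=O(\lambda^{-\infty}),\qquad|\partial_t^jRv|\le C_j'\lambda^{j-2k-(d-1)/2}\quad(j\ge0).\tag{17}$$

*Proof.* Fix a smooth radial probability density $\beta$ supported in $B_{1/80}$ with $\hat\beta\ge0$; the convolution of a radial density with itself will do. Then $0\le\hat\beta\le1$ and $1-\hat\beta(\xi)\lesssim|\xi|^2$. There is $A_0$ with $\hat\beta(\xi)\le1/16$ for $|\xi|\ge A_0$. Put
$$N=\lfloor c_0\lambda/A_0\rfloor,\qquad\beta_N=N^d\beta(N\,\cdot).$$

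Let $G$ be the radial fundamental solution of $\Delta$, and let $\Gamma=G-G*\beta_N$. Then $\Delta\Gamma=\delta_0-\beta_N$. By the mean value property, $\Gamma$ is supported in $B_{1/(80N)}$. Write $Q_{4N}(y)=(1-y)^{4N}S(y)$, where $\deg S\le4N$, and set
$$u=\Gamma^{*4N}*S(\beta_N)*\psi,$$
with all powers taken under convolution. The support of $u$ has radius at most $8N/(80N)+1/10=1/5$. Moreover,
$$\hat v(\xi)=(-|\xi|^2)^{-k}K(|\xi|)\hat\psi(\xi),\qquad K(|\xi|):=Q_{4N}(\hat\beta(\xi/N)).$$
By (12) and (13), and since $k\le4N$,
$$0\le K(|\xi|)\le\min\{1,C|\xi/N|^{2k}\},\qquad|1-K(|\xi|)|\le2^{-4N}\ \text{ for }|\xi|\ge c_0\lambda.$$
The first claim in (17) follows from these bounds, (16) and Plancherel's theorem.

For the second claim, fix a smooth function $Z$ on $\mathbb R$ equal to $(-\tau^2)^{-k}$ for $|\tau|\ge c_0$. The function $Rv(\theta,\cdot)$ is obtained from $R\psi(\theta,\cdot)$ by the Fourier multiplier
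$$(-\tau^2)^{-k}K(|\tau|)=\lambda^{-2k}Z(\tau/\lambda)+Z_1(\tau),$$
where this equation defines $Z_1$. Since $Z$ and $Z''$ are integrable, the first summand is convolution with a kernel of $L^1$ norm $\lesssim\lambda^{-2k}$. By (15), its contribution obeys the required bound.

The remainder $Z_1$ is $O(1)$ for $|\tau|\le c_0\lambda$ and $O(2^{-4N})$ elsewhere. In the first region we use (16). In the second we use
$$|\tau|^j|\hat\psi(\tau\theta)|\lesssim\lambda^{j+2}/(1+\tau^2),$$
which follows from (15) and compact support. Together they give $\int|\tau|^j|Z_1(\tau)\hat\psi(\tau\theta)|\,d\tau=O(\lambda^{-\infty})$, uniformly in $\theta$. $\square$

*Proof of Proposition 1.* For small $\varepsilon>0$, the map $y\mapsto x_0+\varepsilon y$ sends $I^d$ into $I^d$. This substitution preserves $\mathcal N_J$, polynomial degrees and curvedness, and it increases $L^2(I^d)$ norms by at most a constant factor. We may therefore assume $x_0=0$. By Lemma 4 in the appendix, we can choose $\chi$ so that every $\psi=\chi\cdot(\omega\circ g)$ in the statement is flat at frequency $\lambda$, with uniform constants.

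Take $N,u,v$ from Lemma 3, and choose $c_1$ so that $c_1\lambda\le N$. Write $P$ as in (2), with
$$q_iF_i^{(2k)}=\tilde q_i,\qquad\deg\tilde q_i\le\deg q_i,\qquad\sum_i\deg q_i\le J,$$
and take $m$ from Lemma 2. Lemma 1, with $M=4N-k\ge3N$, gives $\tilde v$ supported in $B_{1/5}$ with $R\tilde v=m\,Rv$. Put $\phi=\Delta^k\tilde v$.

We first show that $\phi$ is orthogonal to $P$ and to $\Pi_N$. By (9) and (10),
$$\int\phi(x)F_i(\theta_i\cdot x)\,dx=\Big(m(\theta_i,\cdot)F_i^{(2k)},\ \partial_t^{8N-2k}Ru(\theta_i,\cdot)\Big),$$
where the right side pairs a distribution with a test function. That distribution equals $(m(\theta_i,\cdot)/q_i)\,\tilde q_i$, a polynomial of degree at most $4N<8N-2k$. So the pairing vanishes.

If $F$ is a univariate polynomial of degree at most $N$ and $\theta$ is any direction, then $m(\theta,\cdot)F^{(2k)}$ has degree at most $5N<8N-2k$, and the same computation applies. Such functions $F(\theta\cdot x)$ span $\Pi_N$.

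Next we show that $\phi$ is close to $\psi$. The function $R(v-\tilde v)=(1-m)Rv$ is supported in $|t|\le1/5$. The Leibniz rule, (14) and (17) give, for $j=0$ and $j=\nu$,
$$\iint|\partial_t^jR(v-\tilde v)|^2\,dt\,d\theta\lesssim\lambda^{2j-4k-(d-1)}\frac J{\lambda^d}.$$
By (11), $\|\Delta^kv-\phi\|_2^2\lesssim J/\lambda^d$. With (17) and $J\geq1$ this yields
$$\|\psi-\phi\|_2\lesssim(J/\lambda^d)^{1/2}.$$

Finally, $\Delta^kv=\Delta^{4N}u$ is also orthogonal to $\Pi_N$. Therefore
$$\langle P,\psi\rangle=\langle P-U,\psi-\phi\rangle+\langle U,\psi-\Delta^kv\rangle,$$
and (4) follows from the Cauchy–Schwarz inequality. $\square$

## 6 Discussion

The proof suggests a geometric reading of the exponent. The hyperplanes tangent to the level sets of a curved function form a $d$-dimensional family. At resolution $1/\lambda$ there are about $\lambda^d$ of them, and the Radon transform of $\cos(\lambda g)$ is spread evenly over them. Lemma 2 shows that $n$ units can account for only $O(n)$ of these, even with very large weights that cancel. The bound for arbitrary ridge functions counts directions only, which is why it has $d-1$ in place of $d$. A deep network computes $g$ first and then has to produce only a univariate oscillation.

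Several questions remain. We do not know whether the weight bound in Theorem 2 can be removed for tanh or the logistic function. The argument does not cover $L^p$ with $p<2$. For the ReLU with $r>(d+3)/2$ the lower bound holds, but we do not claim that it is sharp. Our constants depend on $d$, and we have not tracked that dependence.

## Appendix A: Curved waves are flat

The next lemma is a form of the standard stationary phase bound (Stein, 1993, Chapter VIII). We include a proof because we need uniformity in both $\omega$ and the hyperplane.

**Lemma 4.** *Let $g$ be curved at $0$. There is $0<\rho\le1/10$ with the following property. If $\chi$ is real, smooth and supported in $B_\rho$, and $\omega$ is as in Proposition 1 with $\lambda\geq1$, then $\psi=\chi\cdot(\omega\circ g)$ is flat at frequency $\lambda$. The constants depend only on $g$ and $\chi$.*

*Proof.* Let $\nabla_H$ denote the gradient along a hyperplane $H$ with unit normal $\theta$. We claim that, for small $\rho$ and $c$, every $H$ meeting $B_\rho$ has a point $y_H\in H\cap B_\rho$ with
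$$|\nabla_Hg(y)|\ge c|y-y_H|\qquad(y\in H\cap B_\rho).\tag{18}$$
For $\theta$ in a small open neighborhood of $\pm\nabla g(0)/|\nabla g(0)|$, the form $\nabla^2g(0)$ is uniformly nondegenerate on $\theta^\perp$. For small $\rho$ it follows that
$$|\nabla_Hg(y)-\nabla_Hg(y')|\ge2c|y-y'|\qquad(y,y'\in H\cap B_\rho).$$
A minimizer $y_H$ of $|\nabla_Hg|$ on $H\cap B_\rho$ then satisfies (18). For the other $\theta$, $|\nabla_Hg|$ is bounded below on $B_\rho$ when $\rho$ is small, and any $y_H$ will do. We also take $\rho$ so small that $\nabla g\ne0$ on $B_\rho$.

Fix a smooth $\zeta$, supported in $\{1/4\le|\tau|\le4\}$ and equal to one near $\{1/2\le|\tau|\le2\}$. For $j\in\mathbb Z$, the multiplier $(i\tau)^j\zeta(\tau/\lambda)$ has a kernel of $L^1$ norm $\lesssim\lambda^j$. Applied to $\omega$, these multipliers give successive derivatives and primitives $\omega^{(j)}$ with $|\omega^{(j)}|\lesssim\lambda^j$ and with spectrum in that of $\omega$.

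To prove (15), note that $\partial_t^jR\psi(\theta,\cdot)=R((\theta\cdot\nabla)^j\psi)(\theta,\cdot)$. The function $(\theta\cdot\nabla)^j\psi$ is a sum of terms $\chi_i\cdot(\omega^{(i)}\circ g)$ with $0\le i\le j$, where the $\chi_i$ are supported in $B_\rho$ and smooth uniformly in $\theta$. So it suffices to treat $j=0$.

Split $\int_H\psi$ by a smooth dyadic partition of unity in $|y-y_H|$. The part where $|y-y_H|\lesssim\lambda^{-1/2}$ contributes $O(\lambda^{-(d-1)/2})$. Consider a part where $|y-y_H|\sim\delta$, with $\lambda^{-1/2}\le\delta\lesssim1$. By (18), the field $X=\nabla_Hg/|\nabla_Hg|^2$ satisfies $|\partial^\alpha X|\lesssim\delta^{-1-|\alpha|}$ there. Also
$$\omega^{(i)}\circ g=X\cdot\nabla_H(\omega^{(i-1)}\circ g).$$
Integrating by parts $d$ times bounds this part by $C(\lambda\delta^2)^{-d}\delta^{d-1}$. The sum over dyadic $\delta\ge\lambda^{-1/2}$ is $O(\lambda^{-(d-1)/2})$.

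To prove (16), put $c_0=\frac18\min_{B_\rho}|\nabla g|$ and
$$T_\xi(\tau)=\zeta(\tau/\lambda)\int\chi(x)e^{i(\tau g(x)-\xi\cdot x)}dx.$$
The multiplier $\zeta(\tau/\lambda)$ fixes $\omega$, so $\hat\psi(\xi)=\frac1{2\pi}\int\omega\,\widehat{T_\xi}$. Hence
$$|\hat\psi(\xi)|\lesssim\|\widehat{T_\xi}\|_{L^1}\lesssim\|T_\xi\|_{L^1}+\|T_\xi''\|_{L^1}.$$
For $|\xi|\le c_0\lambda$ and $\lambda/4\le|\tau|\le4\lambda$, the phase has gradient of size at least $c_0\lambda$, and all its derivatives in $x$ are $O(\lambda)$. Repeated integration by parts shows that both norms are $O(\lambda^{-\infty})$. $\square$

## Appendix B: Rational approximation of sectorial activations

We discretize a Cauchy integral, a standard device (Stenger, 1993). We use the following bound for the trapezoidal rule (Trefethen and Weideman, 2014, Theorem 5.1, followed by truncation of the sum). If $T$ is holomorphic near the strip $|\operatorname{Im}u|\le a$ and $|T(u)|\le e^{-|\operatorname{Re}u|}$ on it, then for $0<\eta\le1$,
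$$\Big|\int_{\mathbb R}T-\eta\sum_{|j|\le M}T(j\eta)\Big|\le C_a\big(e^{-2\pi a/\eta}+e^{-M\eta}\big).$$

**Lemma 5.** *Let $\sigma$ be sectorial. There is $c>0$ such that, for every integer $M\ge1$, some real rational function $\varrho_M$ without real poles satisfies*
$$|\sigma(t)-\varrho_M(t)|\lesssim(1+t^2)e^{-c\sqrt M}\qquad(t\in\mathbb R),$$
*and $\varrho_M''$ has length $\lesssim M$.*

*Proof.* Let $F$ be $F_+$ or $F_-$, and let $\mathcal C$ be the positively oriented boundary of the sector $|\arg z|<\alpha$. For real $t$, Cauchy's formula gives
$$\frac{1+t^2}{2\pi i}\int_{\mathcal C}\frac{F(z)}{z(1+z^2)}\,\frac t{z-t}\,dz=\begin{cases}F(t),&t>0,\\0,&t\le0.\end{cases}$$
Parametrize the two rays by $z=e^{u\pm i\alpha}$. For $|\operatorname{Im}u|\le\alpha/2$ we have $|t/(z-t)|\le1/\sin(\alpha/2)$. So the integrands, including the factor $dz/du=z$, are holomorphic there and bounded by $Ce^{-|\operatorname{Re}u|}$, uniformly in $t$.

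The trapezoidal rule with $\eta=M^{-1/2}$ approximates the left side, with error $O((1+t^2)e^{-c\sqrt M})$, by a linear combination of $O(M)$ functions $t(1+t^2)/(z_j-t)$ with $z_j\notin\mathbb R$. Take real parts and substitute into
$$\sigma(t)=\sigma(0)+F_+(t)\mathbf 1_{t>0}+F_-(-t)\mathbf 1_{t<0}.$$
This gives $\varrho_M=\tilde q/q$ with $\deg q\lesssim M$ and $\deg\tilde q\le\deg q+2$. Two applications of the differentiation rule preceding (3) show that $\varrho_M''$ has length at most $4\deg q$. $\square$
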